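# Minimax Problems with Coupled Linear Constraints: Sparse Duality and Tight Approximation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax problems in which $k$ linear constraints tie the inner variable to the outer one. Tsaknakis, Hong and Zhang showed that these problems are NP-hard, and that a dual with $k$ multipliers has no gap under strong concavity and Slater's condition. We strengthen both results. First, we find the exact worst-case duality gap when only $s$ multipliers may be nonzero, for concave and for strongly concave inner problems. It does not depend on $k$ or on the dimensions. This gives a polynomial-time approximation scheme for the global optimum of convex-concave problems with bounded regularity parameters. Second, we prove that the scheme is optimal. If $\epsilon$ lies strictly between the worst-case gaps for $s$ and $s-1$ multipliers, where $s\ge2$, then $\Theta(k^s)$ convex subproblems are necessary and sufficient to find an $\epsilon$-optimal point. On explicit quadratic instances, any smaller exponent would give an exponential speedup for circuit satisfiability.

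## 1. Introduction

The *minimax problem with coupled linear constraints*,

$$\min_{x\in\mathcal X}\Big(\max_{y\in\mathcal Y,\ Ax+By\le c} f(x,y)\Big),\tag{mM-I}$$

describes a zero-sum game in which the first player's move changes the options of the second. Here $\mathcal X\subseteq\mathbb R^n$, $\mathcal Y\subseteq\mathbb R^m$, $A\in\mathbb R^{k\times n}$, $B\in\mathbb R^{k\times m}$ and $c\in\mathbb R^k$. We denote the rows of $A$ and $B$ by $a_i^\top$ and $b_i^\top$.

The problem and its label come from Tsaknakis, Hong and Zhang [1], who proved that it is NP-hard even for strongly convex-strongly concave $f$. Their Duality Theorem assumes strong concavity in $y$ and a Slater condition at every $x$. It states that (mM-I) then has the same value and solutions as

$$\min_{\lambda\ge0}\ \min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ \big\{f(x,y)-\lambda^\top(Ax+By-c)\big\}.$$

For convex-concave $f$, the two inner operations form an ordinary saddle point problem. The difficulty lies in the nonconvex search over $\lambda$, for which a grid has size exponential in $k$.

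In this work we determine how many nonzero multipliers a given accuracy requires. We then show that this number is exactly the exponent of $k$ in the complexity of (mM-I).

### 1.1. A Representative Application

Consider a variant of the jamming model of [1]. A jammer chooses powers $x\ge0$. A user then chooses powers $y\ge0$, with total at most $\bar y$, to maximize

$$\sum_l\log\Big(1+\frac{g_ly_l}{\sigma^2+g_l'x_l}\Big).$$

Each of $k$ protected receivers imposes an interference cap $a_i^\top x+b_i^\top y\le c_i$, scaled so that $\|b_i\|=1$.

Suppose the jammer alone always leaves a margin $\gamma\in(0,\bar y)$ in every cap. Then condition (C) below holds at the point $y=0$, with $D=\bar y$ and $\Delta=\bar y\max_lg_l/\sigma^2$. These three quantities and the accuracy bound the number of caps that need a multiplier, however many channels and receivers there are.

### 1.2. Contributions

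- We prove a duality theorem for every sparsity level $s$ (Theorem 3.5). It bounds the gap by the quantity $\Gamma_s$ in the table below. Its case $s=k$ contains the Duality Theorem of [1], and it also gives a bound that needs no constraint qualification.

- We show that $\Gamma_s$ is the exact worst-case gap for every $s\ge1$ and all parameter values (Theorem 3.6).

- For convex-concave $f$ and $\Gamma_s<\epsilon<\Gamma_{s-1}$, we prove that global $\epsilon$-optimization takes $\Theta(k^s)$ calls to a convex solver (Theorem 4.2). The lower bound is unconditional and covers randomized algorithms. For explicit instances, we tie the exponent to that of circuit satisfiability by reductions in both directions (Theorem 4.3).

| Inner problem | Worst-case gap $\Gamma_s$ | Exponent of $k$ |
|---|---|---|
| $\mu$-strongly concave, with a dual solution of $\ell_1$-norm at most $R$ | $\dfrac{R^2}{2\mu(1+\sqrt s)^2}$ | $\Big\lceil\big(\frac{R}{\sqrt{2\mu\epsilon}}-1\big)^2\Big\rceil$ |
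| concave, with Slater margin $\gamma$, radius $D$ and objective gain at most $\Delta$ | $\dfrac{\Delta(D-\gamma)}{D+\gamma\sqrt s}$ | $\Big\lceil\big(\frac{\Delta(D-\gamma)}{\gamma\epsilon}-\frac D\gamma\big)^2\Big\rceil$ |

The last column applies to every $\epsilon\in(0,\Gamma_1)$ other than the thresholds $\Gamma_s$ themselves.

### 1.3. Related Works

**Minimax problems with coupled constraints.** Zhang, Wang, Xu and Dai [2] extend the duality of [1] to nonsmooth nonconvex-concave objectives under Slater's condition. Hu, Toh, Wang and Xiao [3] treat conic constraints, and match local and first-order solutions under a nondegeneracy condition. Both works use the full multiplier vector, and their algorithms seek stationary points. The PPAD-hardness results of [4, 5] concern local equilibria. To our knowledge, no earlier work gives a global approximation scheme for (mM-I) that is polynomial in $k$.

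**Sparse approximation.** For a single convex program, it is classical that $m$ constraints determine the value [6, Sec. 6.5.1]. Dimension-free errors of order $1/\sqrt s$ and $1/s$ are familiar from Maurey's sampling argument [7], the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [8] (see also [9]), and sparse greedy methods [10, 11].

Our upper bounds use Maurey's argument. Lemma 3.4 is a variant of the theorem of [8] that exploits a feasible point. The shrinkage factor in the strongly concave case is that of Hodges and Lehmann [12]. Enumerating sparse vectors to obtain an approximation scheme is also an established idea [13, 14, 15]. What we add are the exact gaps for (mM-I) and the proof that no algorithm improves on the exponent they give.

**Bi-level optimization and hardness.** Exact optimistic linear bi-level optimization is W[P]-complete in the number of follower variables [16]. Our lower bounds concern the zero-sum case at constant accuracy, and they identify the exponent. They use two known devices: error-correcting codes for creating gaps, as in [17], and the simulation of circuits by linear inequalities. We do not assume the Exponential Time Hypothesis, whose recent refutation is discussed in [18].

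## 2. Minimax problems with coupled linear constraints

Throughout, $\|\cdot\|$ is the Euclidean norm, $[k]=\{1,\dots,k\}$, and the following conditions are in force.

**Assumption 2.1.**

a. The function $f$ is continuous, and $f(x,\cdot)$ is concave on $\mathcal Y$ for every $x\in\mathcal X$.

b. Both $\mathcal X$ and $\mathcal Y$ are nonempty compact convex sets.

c. For every $x\in\mathcal X$, some $y\in\mathcal Y$ satisfies $Ax+By\le c$.

d. We have $\|b_i\|\le1$ for all $i$.

Condition d can always be met by scaling the constraints. No bound is placed on $A$.

**Definition 2.2.** For $S\subseteq[k]$, let

$$\phi_S(x)=\max\{f(x,y):\ y\in\mathcal Y,\ a_i^\top x+b_i^\top y\le c_i\ \text{ for } i\in S\}.$$

Put $\phi=\phi_{[k]}$ and $v=\inf_{\mathcal X}\phi$. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $\phi(x)\le v+\epsilon$. We write $\phi^\delta$ and $v^\delta$ for $\phi$ and $v$ when $c$ is replaced by $c+\delta\mathbf 1$.

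The definition of $\epsilon$-optimality allows no constraint violation. Our worst-case examples will all have the following form.

**Definition 2.3.** A *base problem* is a feasible program

$$w=\max\{h(y):\ y\in\mathcal Y,\ b_j^\top y\le d_j\ \text{ for } j\in[T]\},$$

where $h$ is continuous and concave, $\mathcal Y$ is compact and convex, and $\|b_j\|\le1$. Let $w_S$ be its value when only the constraints in $S$ are kept. Its *$s$-gap* is $\min_{|S|\le s}w_S-w$.

An instance of (mM-I) is *built on* the base problem if it has the same $\mathcal Y$, its objective is $g(x)+h(y)$, and each of its constraints reads $b_j^\top y\le d_j+\sigma(x)$ for some $j$ and some affine $\sigma$ that is nonnegative on $\mathcal X$.

## 3. Sparse Duality Theory for (mM-I)

Convexity in $x$ is not needed in this section.

**Definition 3.1 (Sparse Dual Problems).** Let

$$L(x,y,\lambda)=f(x,y)-\lambda^\top(Ax+By-c),$$

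$$H(x,\lambda)=\max_{y\in\mathcal Y}L(x,y,\lambda),\qquad G(\lambda)=\min_{x\in\mathcal X}H(x,\lambda).$$

Let $\Lambda_s$ be the set of $\lambda\ge0$ with at most $s$ nonzero entries. The *$s$-sparse dual* is

$$v_s=\inf_{\lambda\in\Lambda_s}G(\lambda).\tag{D$_s$}$$

Problem (D$_k$) is the dual (D2) of [1]. The other two duals in [1] differ from it only in the order of the two minimizations. We start with a standard consequence of the minimax theorem.

**Proposition 3.2 (Weak duality).** *For all $x\in\mathcal X$ and $S\subseteq[k]$,*

$$\phi_S(x)=\inf\{H(x,\lambda):\ \lambda\ge0,\ \operatorname{supp}\lambda\subseteq S\}.\tag{3.1}$$

*Consequently, $v_s=\inf_{x\in\mathcal X}\min_{|S|\le s}\phi_S(x)$ and $v_0\ge v_1\ge\dots\ge v_k=v$.*

*Proof.* The infimum of $L(x,y,\lambda)$ over these $\lambda$ equals $f(x,y)$ if $y$ satisfies the constraints in $S$, and $-\infty$ otherwise. Hence $\phi_S(x)=\max_y\inf_\lambda L$. The set $\mathcal Y$ is compact and convex, and $L$ is continuous, concave in $y$ and affine in $\lambda$. Sion's theorem [19] therefore lets us exchange the two operations. This gives (3.1), and the rest follows by minimizing over $x$ and $S$. ∎

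To measure the gap we need a quantitative form of regularity.

**Assumption 3.3.** One of the following holds.

**(C)** There are constants $0<\gamma<D$ and $\Delta>0$ such that, for every $x\in\mathcal X$, some $y^\circ\in\mathcal Y$ satisfies $Ax+By^\circ\le c-\gamma\mathbf 1$ and

$$\|y-y^\circ\|\le D,\qquad f(x,y)-f(x,y^\circ)\le\Delta\qquad\text{for all }y\in\mathcal Y.$$

**(S)** There are constants $\mu,R>0$ such that $f(x,\cdot)$ is $\mu$-strongly concave for every $x\in\mathcal X$, and (D$_k$) has a solution $\lambda^*$ with $\|\lambda^*\|_1\le R$.

Under the hypotheses of the Duality Theorem of [1], every solvable instance satisfies (S) with some finite $R$. We set

$$\Gamma_s=\frac{\Delta(D-\gamma)}{D+\gamma\sqrt s}\ \text{ in case (C)},\qquad \Gamma_s=\frac{R^2}{2\mu(1+\sqrt s)^2}\ \text{ in case (S)}.$$

The concave case rests on a geometric lemma.

**Lemma 3.4.** *Let $0\le\gamma<D$, let $s\ge1$ be an integer, and put $\delta=(D-\gamma)/(1+\sqrt s)$. Let $C$ be a compact convex subset of $\{y:\|y\|\le D\}$, and let $\|b_i\|\le1$ and $d_i\ge\gamma$ for $i\in[k]$. Suppose no point of $C$ satisfies all the inequalities $b_i^\top y\le d_i+\delta$. Then there is a set $S$ with $|S|\le s$ such that no point of $C$ satisfies all the inequalities $b_i^\top y\le d_i$, $i\in S$.*

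*Proof.* We may assume that $C\neq\emptyset$. By compactness, $\min_{y\in C}\max_i(b_i^\top y-d_i)>\delta$. By the minimax theorem there is a probability vector $\pi$ such that $p=\sum_i\pi_ib_i$ and $\bar d=\sum_i\pi_id_i$ satisfy

$$\tau:=\min_{y\in C}p^\top y>\bar d+\delta\ge\gamma+\delta.\tag{3.2}$$

In particular, $0<\|p\|\le1$ and $0<\tau\le D$.

Let $z=\tau p/\|p\|^2$. Every $y\in C$ satisfies $p^\top(y-z)\ge0$, and so $D^2\ge\|y\|^2\ge\|z\|^2+\|y-z\|^2$. Thus

$$\|y-z\|\le r:=\sqrt{D^2-\tau^2/\|p\|^2}.$$

Draw $s$ indices independently from $\pi$. Let $\hat p$ and $\hat d$ be the averages of the corresponding $b_i$ and $d_i$. For every $y\in C$,

$$\hat p^\top y-\hat d=\hat p^\top z-\hat d+p^\top(y-z)+(\hat p-p)^\top(y-z)\ge Z,$$

where $Z:=\hat p^\top z-\hat d-r\|\hat p-p\|$ does not depend on $y$.

By independence, $\mathbb E\|\hat p-p\|^2\le(1-\|p\|^2)/s$. By the arithmetic-geometric mean inequality,

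$$r^2(1-\|p\|^2)=D^2+\tau^2-D^2\|p\|^2-\frac{\tau^2}{\|p\|^2}\le(D-\tau)^2.$$

Combining these estimates with (3.2), we get

$$\mathbb EZ\ge\tau-\bar d-\frac{D-\tau}{\sqrt s}>\delta-\frac{D-\gamma-\delta}{\sqrt s}=0.$$

So $Z>0$ for some sample. Every $y\in C$ violates the average of the sampled inequalities, and hence one of them. ∎

We can now state the main result.

**Theorem 3.5 (Sparse Duality Theorem).** *Let Assumption 2.1 hold, and let $s\ge1$.*

1. *If $s\ge\min\{k,m\}$, then $v_s=v$. For every $s$, if $D>0$ bounds the diameter of $\mathcal Y$, then*
$$v\le v_s\le v^{\delta}\qquad\text{with }\delta=\frac{D}{1+\sqrt s}.$$

2. *In either case of Assumption 3.3,*
$$v\le v_s\le v+\Gamma_s.$$

3. *Let $\hat x\in\mathcal X$ and $\hat\lambda\ge0$ satisfy $H(\hat x,\hat\lambda)\le v+\epsilon$. Then $\hat x$ is $\epsilon$-optimal. If $f(\hat x,\cdot)$ is $\mu$-strongly concave, then the maximizer $\hat y$ of $L(\hat x,\cdot,\hat\lambda)$ on $\mathcal Y$ and the inner solution $y^*(\hat x)$ of (mM-I) satisfy*
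$$\phi(\hat x)-v+\tfrac\mu2\|\hat y-y^*(\hat x)\|^2\le\epsilon.$$

4. *Suppose $(x^*,y^*)$ solves (mM-I) and the inner problem at $x^*$ has a Lagrange multiplier. Then some $\lambda\in\Lambda_{\min\{k,m\}}$ satisfies $L(x^*,y^*,\lambda)=H(x^*,\lambda)=G(\lambda)=v$.*

*Proof.* The inequality $v\le v_s$ is in Proposition 3.2. We treat the other claims in four steps.

**Zero gap.** The case $s\ge k$ is in Proposition 3.2. Let $s\ge m$, and fix $x\in\mathcal X$ and $t>\phi(x)$. The convex set

$$C_t=\{y\in\mathcal Y:f(x,y)\ge t\}$$

and the $k$ sets $\{y: a_i^\top x+b_i^\top y\le c_i\}$ have no common point. By Helly's theorem, some subfamily of at most $m+1$ of these sets has no common point. It must include $C_t$, because the constraints are feasible. Hence $\phi_S(x)<t$ for some $S$ with $|S|\le m$. Letting $t\downarrow\phi(x)$ and minimizing over $x$ gives $v_s=v$.

**The concave case.** Fix $x\in\mathcal X$. Under (C), take $y^\circ$ from that condition. For the second claim of part 1, take any feasible $y^\circ$ and put $\gamma=0$. Translate so that $y^\circ=0$. The constraints now read $b_i^\top y\le d_i$ with $d_i\ge\gamma$.

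Let $\delta=(D-\gamma)/(1+\sqrt s)$. For every $t>\phi^\delta(x)$, Lemma 3.4 applies to $C_t$ and gives a set $S$ with $|S|\le s$ and $\phi_S(x)<t$. Therefore

$$\min_{|S|\le s}\phi_S(x)\le\phi^\delta(x).\tag{3.3}$$

With $\gamma=0$, minimizing over $x$ completes part 1.

Under (C), let $y'$ attain $\phi^\delta(x)$, and put $\theta=\gamma/(\gamma+\delta)$. Since $d_i\ge\gamma$, we have $\theta(d_i+\delta)\le d_i$. So $\theta y'$ is feasible for the original constraints. Concavity gives $\phi(x)\ge\theta\phi^\delta(x)+(1-\theta)f(x,0)$, and hence

$$\phi^\delta(x)-\phi(x)\le(1-\theta)\big(\phi^\delta(x)-f(x,0)\big)\le\frac{\delta\Delta}{\gamma+\delta}=\Gamma_s.$$

Together with (3.3), this proves part 2 under (C).

**The strongly concave case.** Assume (S), and let $x^*$ minimize $H(\cdot,\lambda^*)$. Let $y^*$ solve the inner problem at $x^*$. Then

$$v\le f(x^*,y^*)\le L(x^*,y^*,\lambda^*)\le H(x^*,\lambda^*)=v.\tag{3.4}$$

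Thus $y^*$ maximizes $L(x^*,\cdot,\lambda^*)$ on $\mathcal Y$, and all constraints in the support of $\lambda^*$ are tight at $(x^*,y^*)$. For any $\lambda\ge0$ with $\operatorname{supp}\lambda\subseteq\operatorname{supp}\lambda^*$, it follows that

$$L(x^*,y,\lambda)=L(x^*,y,\lambda^*)-(\lambda-\lambda^*)^\top B(y-y^*).\tag{3.5}$$

Strong concavity gives $L(x^*,y,\lambda^*)\le v-\frac\mu2\|y-y^*\|^2$ on $\mathcal Y$. Maximizing (3.5) over $y$, we obtain

$$G(\lambda)\le v+\frac{\|B^\top(\lambda-\lambda^*)\|^2}{2\mu}.\tag{3.6}$$

If $\lambda^*=0$, there is nothing to prove. Otherwise let $\pi=\lambda^*/\|\lambda^*\|_1$ and $p=B^\top\pi$. Draw $i_1,\dots,i_s$ independently from $\pi$, and set

$$\lambda=\frac{\|\lambda^*\|_1}{s+\sqrt s}\,(e_{i_1}+\dots+e_{i_s}).$$

Put $\theta=\sqrt s/(1+\sqrt s)$. The mean of $B^\top\lambda$ is $\theta\|\lambda^*\|_1p$. Separating bias and variance gives

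$$\mathbb E\|B^\top(\lambda-\lambda^*)\|^2\le R^2\Big[(1-\theta)^2\|p\|^2+\frac{\theta^2}{s}(1-\|p\|^2)\Big]=\frac{R^2}{(1+\sqrt s)^2}.$$

Hence some $\lambda\in\Lambda_s$ satisfies

$$\operatorname{supp}\lambda\subseteq\operatorname{supp}\lambda^*,\qquad\|\lambda\|_1\le R,\qquad\|B^\top(\lambda-\lambda^*)\|\le\frac{R}{1+\sqrt s}.\tag{3.7}$$

Now (3.6) proves part 2 under (S).

**Solutions.** By (3.1), $\phi(\hat x)\le H(\hat x,\hat\lambda)$. Under strong concavity we have, more precisely,

$$\phi(\hat x)\le L(\hat x,y^*(\hat x),\hat\lambda)\le H(\hat x,\hat\lambda)-\tfrac\mu2\|\hat y-y^*(\hat x)\|^2.$$

This proves part 3.

In part 4, the multiplier $\lambda^*$ satisfies $H(x^*,\lambda^*)=\phi(x^*)=v$, so (3.4) and (3.5) hold. By Carathéodory's theorem for cones, $B^\top\lambda^*=B^\top\lambda$ for some $\lambda\ge0$ supported on at most $m$ indices of $\operatorname{supp}\lambda^*$. By (3.5), $L(x^*,\cdot,\lambda)=L(x^*,\cdot,\lambda^*)$. The claim follows from (3.4) and $v\le G(\lambda)\le H(x^*,\lambda)$. ∎

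Slater's condition guarantees the multiplier in part 4. So parts 1, 3 and 4, with $s=k$ and $\epsilon=0$, recover the Duality Theorem of [1]. Next we show that part 2 cannot be improved.

**Theorem 3.6 (Sharpness).** *Fix case (C) or (S), its parameters, an integer $s\ge1$ and $\epsilon<\Gamma_s$. There is a base problem whose $s$-gap exceeds $\epsilon$, such that every instance built on it satisfies the chosen condition. Its set $\mathcal Y$ is a polytope. The function $h$ is linear in case (C) and equals $-\frac\mu2\|y\|^2$ in case (S). If the parameters are rational, all data can be taken rational.*

*In particular, the supremum of $v_s-v$ over each class is exactly $\Gamma_s$.*

*Proof.* See Appendix A.1.

Since $\Gamma_s\to\Delta$ as $\gamma\to0$, no bound that depends only on $D$, $\Delta$ and $s$ can tend to zero with $s$.

## 4. Computational complexity of global approximation

We now turn the sparse dual into an algorithm, and show that its cost is unavoidable.

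**Assumption 4.1.** The function $f(\cdot,y)$ is convex on $\mathbb R^n$ for every $y\in\mathcal Y$.

Then $H(\cdot,\lambda)$ is convex, and evaluating $G(\lambda)$ is a convex-concave problem with no coupled constraints. In case (C), we put $R=\Delta/\gamma$.

> **Algorithm 1: Sparse Multiplier Enumeration (SME)**
>
> **Input:** the bound $R$ and positive integers $s$ and $N$.
>
> 1. For each $\lambda\in\Lambda_s$ with entries in $\{0,R/N,2R/N,\dots,R\}$, compute a minimizer $x_\lambda$ of $H(\cdot,\lambda)$ over $\mathcal X$.
> 2. Return the point $x_\lambda$ for which $H(x_\lambda,\lambda)$ is smallest.

Our first model counts convex subproblems. An algorithm knows $f,\mathcal Y,A,B,c$ and has unlimited computing power. It accesses $\mathcal X$ through *calls*: it submits any convex function $F:\mathbb R^n\to\mathbb R$ and receives some minimizer of $F$ over $\mathcal X$. It must succeed whichever minimizers are returned. One call suffices to evaluate $G(\lambda)$, to project onto $\mathcal X$, or to optimize a linear function over $\mathcal X$.

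**Theorem 4.2.** *Fix case (C) or (S) and its parameters, and let Assumption 4.1 hold. Let $s\ge2$ and $\Gamma_s<\epsilon<\Gamma_{s-1}$.*

1. *For a suitable $N$, SME returns an $\epsilon$-optimal point after $O(k^s)$ calls.*

2. *Every randomized algorithm that returns an $\epsilon$-optimal point with probability at least $1/2$ on every instance needs $\Omega(k^s)$ calls in the worst case. This holds even when $m=O(1)$, $n=O(\log k)$, and $f$ is quadratic and strongly convex in $x$.*

*The integer $N$ and all implied constants depend only on $\epsilon$ and the parameters of the class.*

*Proof.* See Appendix A.2.

Our second model counts time on a random access machine. An instance is *explicit* if $f$ is a convex-concave quadratic, $\mathcal X$ and $\mathcal Y$ are polytopes given by inequalities, and all data are rational. Let $\ell$ be the number of bits needed to write $k$, $f$, $\mathcal X$, $\mathcal Y$ and the longest coupled constraint.

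For a fixed class, let $E(\epsilon)$ be the infimum of all $\sigma\ge1$ such that $\epsilon$-optimal points of its explicit instances can be found in deterministic time $k^\sigma\ell^{O(1)}$. Let $\kappa^*$ be the infimum of all $\kappa\ge0$ such that satisfiability of Boolean circuits $\Psi$ with $\nu$ inputs can be decided in deterministic time $2^{\kappa\nu}|\Psi|^{O(1)}$.

**Theorem 4.3.** *In the setting of Theorem 4.2, suppose the parameters of the class are rational. Then*

$$\kappa^*s\le E(\epsilon)\le s.$$

*Moreover, for every $\kappa>\kappa^*$ there is a constant $C_\kappa$, independent of $\epsilon$, such that $E(\epsilon)\le\kappa s+C_\kappa$. Hence $E(\epsilon)/s\to\kappa^*$ as $s\to\infty$.*

*Proof.* See Appendix A.3.

In particular, SME is a polynomial-time approximation scheme for each class. Exhaustive search gives $\kappa^*\le1$. Equality follows from the hypothesis that CNF formulas of unbounded width admit no exponential speedup, which remains open according to [18]. If $\kappa^*=1$, then $E(\epsilon)=s$ exactly.

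**Remark 4.4.** In case (S), the hard instances are strongly convex-strongly concave and satisfy the Slater condition of [1]. In Theorem 4.2, rescaling $x$ even makes the objective $\frac\mu2(\|x\|^2-\|y\|^2)$. So the lower bounds apply within the original setting of [1].

## 5. Concluding Remarks

We have found the exact worst-case loss from restricting the dual of (mM-I) to $s$ nonzero multipliers. The same numbers $\Gamma_s$ are the accuracies at which the number of convex subproblems needed for global optimization jumps by a factor of $k$.

Two questions remain. At a threshold $\epsilon=\Gamma_s$ with $s\ge2$, our arguments place the number of calls only between $\Omega(k^s)$ and $O(k^{s+1})$. Also, our classes leave $A$ and $\mathcal X$ unrestricted, and the lower bounds use this freedom. Bounding both may reduce the exponent.

## Appendix A. Proofs

### A.1. Sharpness of the duality gap

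**Proof of Theorem 3.6.** In both cases we write $y=(t,z)\in\mathbb R\times\mathbb R^T$, with $T>s$ large.

*Case (C).* Take positive numbers $\alpha,\beta,t_0,z_0$ such that

$$\alpha^2+\beta^2\le1,\qquad t_0^2+sz_0^2\le D^2,\qquad\alpha t_0-\beta z_0\le\gamma.\tag{A.1}$$

Let $\mathcal Y$ be the convex hull of the origin and the points $(t_0,z_0\mathbf 1_S)$ with $S\subseteq[T]$ and $|S|\le s$. Put $h(y)=\Delta t/t_0$, and impose

$$\alpha t-\beta z_j\le\gamma\qquad(j\in[T]).$$

Every instance built on this problem satisfies (C) with $y^\circ=0$.

For $|S|\le s$, the point $(t_0,z_0\mathbf 1_S)$ satisfies the constraints in $S$, so $w_S=\Delta$. On $\mathcal Y$ we have $\sum_jz_j\le sz_0t/t_0$. Averaging all $T$ constraints therefore gives, for large $T$,

$$w\le\frac{\Delta\gamma}{\alpha t_0-\beta sz_0/T}.$$

So the lower limit of the $s$-gap as $T\to\infty$ is at least $\Delta(1-\gamma/(\alpha t_0))$.

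Let $\tau=(D+\gamma\sqrt s)/(1+\sqrt s)$, and choose

$$\alpha=\sqrt{\tau/D},\qquad\beta=\sqrt{1-\tau/D},\qquad t_0=\alpha D,\qquad z_0=\beta D/\sqrt s.$$

All three conditions in (A.1) hold with equality, and

$$\Delta\Big(1-\frac{\gamma}{\alpha t_0}\Big)=\Delta\Big(1-\frac\gamma\tau\Big)=\Gamma_s.$$

Decreasing $\alpha$ and $t_0$ slightly makes all three conditions strict. We can then move to nearby rational values while keeping $\Delta(1-\gamma/(\alpha t_0))>\epsilon$.

*Case (S).* Take $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$. Let $\mathcal Y=[-R/\mu,R/\mu]^{T+1}$ and $h(y)=-\frac\mu2\|y\|^2$, and impose

$$\alpha t+\beta z_j\ge\alpha^2R/\mu\qquad(j\in[T]).$$

The point $(\alpha R/\mu,0)$ is feasible and lies in the interior of $\mathcal Y$.

Consider an instance built on this problem, and fix $x\in\mathcal X$. Its constraints read $\alpha t+\beta z_{j(i)}\ge\rho_i$ with $\rho_i\le\alpha^2R/\mu$. Maximize $h$ over all of $\mathbb R^{T+1}$ subject to them. The KKT conditions give $\lambda\ge0$ with

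$$\mu t=\alpha\|\lambda\|_1,\qquad\mu z_j=\beta\sum_{i:\,j(i)=j}\lambda_i\ge0.$$

If $\lambda\ne0$, some constraint $i$ is tight, so $\alpha^2\|\lambda\|_1\le\mu\rho_i\le\alpha^2R$. Thus $\|\lambda\|_1\le R$ in all cases. It follows that the maximizer lies in $\mathcal Y$ and that $H(x,\lambda)=\phi(x)$.

Therefore $v$ is the infimum of the continuous function $H$ over the compact set $\mathcal X\times\{\lambda\ge0:\|\lambda\|_1\le R\}$. This infimum is attained, which proves (S).

If exactly $s'\ge1$ base constraints are kept, the KKT system is solved by equal multipliers, and the value is

$$-\frac{\alpha^4R^2}{2\mu(\alpha^2+\beta^2/s')}.$$

As $T\to\infty$, the $s$-gap therefore tends to

$$\frac{\alpha^4R^2}{2\mu}\Big(\frac1{\alpha^2}-\frac1{\alpha^2+\beta^2/s}\Big)=\frac{R^2}{2\mu}\cdot\frac{\alpha^2\beta^2}{s\alpha^2+\beta^2}.$$

This equals $\Gamma_s$ when $\alpha^2=1/(1+\sqrt s)$. Rational points are dense on the unit circle, so some rational pair $(\alpha,\beta)$ gives a limit above $\epsilon$.

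Finally, a base problem is itself an instance of (mM-I), with $\mathcal X$ a single point. For that instance, $v_s-v$ is the $s$-gap. Together with Theorem 3.5, this proves the last claim. ∎

### A.2. The number of convex subproblems

**Proof of Theorem 4.2, part 1.** The grid has at most $(kN+1)^s$ points. By Theorem 3.5(3), it is enough to show that one of them has $G(\lambda)\le v+\epsilon$.

Assume (C). If $\|\lambda\|_1>R=\Delta/\gamma$, then

$$H(x,\lambda)\ge f(x,y^\circ)+\gamma\|\lambda\|_1>H(x,0)\qquad\text{for all }x\in\mathcal X.$$

So (D$_s$) may be restricted to $\|\lambda\|_1\le R$. Round such a $\lambda\in\Lambda_s$ down to a grid point $\lambda'$. For $y\in\mathcal Y$ we have $[Ax+By-c]_i\le b_i^\top(y-y^\circ)\le D$. Hence

$$L(x,y,\lambda')-L(x,y,\lambda)=(\lambda-\lambda')^\top(Ax+By-c)\le sRD/N.$$

The minimum of $G$ on the grid is therefore at most $v+\Gamma_s+sRD/N$.

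Assume (S). Round the vector in (3.7) down to a grid point $\lambda'$. Its support stays inside that of $\lambda^*$, so (3.6) gives

$$G(\lambda')\le v+\frac{R^2}{2\mu}\Big(\frac1{1+\sqrt s}+\frac sN\Big)^2.$$

Since $\Gamma_s<\epsilon$, a large enough constant $N$ works in both cases. ∎

**A construction for both lower bounds.** By Theorem 3.6, fix a base problem with $T$ constraints, value $w$ and $(s-1)$-gap $\epsilon'>\epsilon$. Necessarily $T\ge s$. Fix a rational $\epsilon_0\in(0,\epsilon'-\epsilon)$. Fix also a rational $M>0$ such that $b_j^\top y-d_j\le M$ for all $j$ and all $y\in\mathcal Y$.

Let $\mathbb F$ be a fixed field with $2^{q_0}\ge T$ elements, and choose distinct $\theta_1,\dots,\theta_T\in\mathbb F$. For a positive multiple $q$ of $q_0$, identify $\{0,1\}^q$ with $\mathbb F^{q/q_0}$. Let $U$ be the Reed–Solomon code consisting of the words

$$u=(u^1,\dots,u^T)=(P(\theta_1),\dots,P(\theta_T)),$$

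where $P$ is a polynomial of degree less than $s$ with coefficients in $\mathbb F^{q/q_0}$. Then $|U|=2^{sq}$. Below, $J$ always denotes an $s$-element subset of $[T]$. By interpolation, any choice of the blocks indexed by $J$ extends to exactly one codeword.

The outer variable lies in $[0,1]^n$, where $n\ge Tq$. Its first $Tq$ coordinates form blocks $\xi^1,\dots,\xi^T$ of length $q$. Given $\eta>0$, we use the objective and constraints

$$\begin{aligned}&f(x,y)=\frac{\epsilon_0}{n}\|x\|^2+h(y),\\&b_j^\top y\le d_j+\frac M\eta\|\xi^j-a\|_1\qquad(j\in[T],\ a\in\{0,1\}^q).\end{aligned}\tag{A.2}$$

For binary $a$, the function $\|\xi^j-a\|_1$ is affine on the cube. So these are $T2^q$ coupled linear constraints. For every nonempty compact convex $\mathcal X\subseteq[0,1]^n$, the instance is built on the base problem and hence belongs to the class.

**Lemma A.1.** *Suppose $\mathcal X$ contains a point whose blocks form a codeword. Then for every $\epsilon$-optimal $x$ there are a set $J$ and a codeword $u$ with $\|\xi^j-u^j\|_1<\eta$ for all $j\in J$.*

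*Proof.* When all blocks are binary, every base constraint occurs in (A.2). Thus $v\le w+\epsilon_0$.

Given $x\in\mathcal X$, let $S$ be the set of $j$ for which $\xi^j$ is at $\ell_1$-distance less than $\eta$ from some binary vector. The constraints with $j\notin S$ hold on all of $\mathcal Y$. Those with $j\in S$ are implied by the $j$th base constraint. Hence $\phi(x)\ge w_S$.

If $|S|\le s-1$, then $\phi(x)\ge w+\epsilon'>v+\epsilon$. So an $\epsilon$-optimal point has $|S|\ge s$. Choose $J\subseteq S$, and extend the nearby binary blocks to a codeword. ∎

**Proof of Theorem 4.2, part 2.** Let $k$ be large, and let $q$ be the largest multiple of $q_0$ with $T2^q\le k$. Then $2^q=\Omega(k)$. Use (A.2) with $n=Tq$ and $\eta=1/(3s)$, repeating constraints until there are exactly $k$.

For $x$ in the cube, put

$$\rho_J(x,u)=\sum_{j\in J}\|\xi^j-u^j\|_1,$$

which is affine in $x$. Say that $x$ *touches* $u$ if $\rho_J(x,u)\le1/3$ for some $J$. Distinct codewords $u,u'$ differ on every $J$, so $\rho_J(x,u)+\rho_J(x,u')\ge1$. Each point therefore touches at most $\binom Ts$ codewords.

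Define the polytopes

$$\mathcal X_\emptyset=\{x\in[0,1]^n:\ \rho_J(x,u')\ge1/3\ \text{ for all }J\text{ and all }u'\in U\},$$

$$\mathcal X_u=\{x\in[0,1]^n:\ \rho_J(x,u')\ge1/3\ \text{ for all }J\text{ and all }u'\in U\setminus\{u\}\}.$$

The center of the cube lies in $\mathcal X_\emptyset$, and $u$ lies in $\mathcal X_u$. By Lemma A.1, an $\epsilon$-optimal point for $\mathcal X_u$ has $\rho_J(x,u')<1/3$ for some $J$ and $u'$. Membership in $\mathcal X_u$ forces $u'=u$. So every correct output for $\mathcal X_u$ touches $u$.

For each convex $F$, fix a minimizer $x_F$ over $\mathcal X_\emptyset$. If $x_F$ does not touch $u$, then $\mathcal X_u$ and $\mathcal X_\emptyset$ coincide near $x_F$. By convexity, $x_F$ then also minimizes $F$ over $\mathcal X_u$. In that case we let the oracle for $\mathcal X_u$ return $x_F$.

Take a deterministic algorithm limited to $Q$ calls, and run it with the answers $x_F$. These answers and its output touch at most $(Q+1)\binom Ts$ codewords in total. The data $f,\mathcal Y,A,B,c$ do not depend on $u$. So for every untouched $u$, the algorithm has the same run on $\mathcal X_u$, and it fails there.

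For uniformly random $u$, the success probability is thus at most $(Q+1)\binom Ts2^{-sq}$. Conditioning on the random bits gives the same bound for randomized algorithms. Success probability $1/2$ therefore requires

$$Q+1\ge\frac{2^{sq}}{2\binom Ts}=\Omega(k^s).\qquad∎$$

### A.3. Explicit instances

**Proof of Theorem 4.3.** We prove the three inequalities in turn.

*The bound $E(\epsilon)\le s$.* Write $\mathcal Y=\{y:Vy\le r\}$. For fixed $\lambda$, and up to an additive constant, write

$$L(x,y,\lambda)=\tfrac12x^\top Px+p_1^\top x+(K^\top x+p_2)^\top y-\tfrac12y^\top Qy,\qquad P,Q\succeq0.$$

By strong duality for convex quadratic programs [20], $G(\lambda)$ is, up to the same constant, the minimum of

$$\tfrac12x^\top Px+p_1^\top x+\tfrac12z^\top Qz+r^\top\omega$$

subject to $x\in\mathcal X$, $\omega\ge0$ and $Qz+V^\top\omega=K^\top x+p_2$.

This is a rational convex quadratic program, so it can be solved exactly in polynomial time [21]. For a grid point of SME it involves at most $s$ coupled constraints, and it has size $\ell^{O(1)}$. Thus SME runs in time $k^s\ell^{O(1)}$.

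*The bound $E(\epsilon)\le\kappa s+C_\kappa$.* A grid point is described by $s$ indices and $s$ grid levels, that is, by $s\log_2k+O_\epsilon(1)$ bits. By the previous step, the test $G(\lambda)\le t$ is computed by a circuit on these bits. The circuit can be constructed in time $O_\epsilon((k\ell)^{C})$, for an absolute constant $C$.

The values of $G$ on the grid are rationals with $\ell^{O(1)}$ bits. Binary search on $t$, followed by fixing the input bits one at a time, finds a best grid point with $\ell^{O(1)}$ satisfiability tests. For $\kappa>\kappa^*$, each test takes time $O_\epsilon(k^{\kappa s}(k\ell)^{C_\kappa})$, where $C_\kappa$ does not depend on $\epsilon$. One more quadratic program gives the output of SME.

*The bound $E(\epsilon)\ge\kappa^*s$.* Suppose an algorithm finds $\epsilon$-optimal points in time $k^\sigma\ell^{O(1)}$, with $\sigma\ge1$. Let $\Psi$ be a circuit with $\nu$ inputs. Let $q$ be the least positive multiple of $q_0$ with $sq\ge\nu$, and pad $\Psi$ to $sq$ inputs.

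For each $J$, build a circuit $\Psi_J$ that reads the blocks of a codeword indexed by $J$, recovers the first $s$ blocks by interpolation, and applies $\Psi$ to them. We use NOT gates and two-input AND gates. Each $\Psi_J$ has at most $W=|\Psi|^{O(1)}$ gates, and it is satisfiable exactly when $\Psi$ is.

Let $x\in[0,1]^n$ consist of the blocks $\xi^1,\dots,\xi^T$ and one coordinate for every gate of every $\Psi_J$. The inputs of $\Psi_J$ are the coordinates of the blocks $\xi^j$ with $j\in J$. Define $\mathcal X$ by the following conditions:

- $g=1-g_1$ for a NOT gate $g$ with input $g_1$;
- $g\le g_1$, $g\le g_2$ and $g\ge g_1+g_2-1$ for an AND gate $g$ with inputs $g_1,g_2$;
- the output of every $\Psi_J$ equals $1$.

Use (A.2) with $\eta=2^{-W}/3$. Then $k=T2^q=O(2^{\nu/s})$ and $\ell=|\Psi|^{O(1)}$.

Suppose $\Psi$ is satisfiable. Extend a satisfying input to a codeword, and give every gate its Boolean value. This is a point of $\mathcal X$, so the instance belongs to the class and Lemma A.1 applies. Hence, for the returned point, there are $J$ and $u$ such that every input coordinate of $\Psi_J$ is within $\eta$ of the corresponding bit of $u$.

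The gate conditions imply that the distance of a gate variable from its Boolean value on $u$ is at most the sum of these distances for its inputs. By induction, the $i$th gate in topological order is within $2^i\eta$ of its Boolean value. The output variable equals $1$ and is within $1/3$ of its Boolean value. So $\Psi_J$ accepts $(u^j)_{j\in J}$, which is the rounding of $(\xi^j)_{j\in J}$.

To decide satisfiability, run the algorithm for its allotted time, round the blocks of its output, and accept exactly when some $\Psi_J$ accepts them. Reject if there is no well-formed output. We have shown that every satisfiable $\Psi$ is accepted. An unsatisfiable $\Psi$ is never accepted, whatever the algorithm returns.

The total time, including writing the instance, is $2^{\sigma\nu/s}|\Psi|^{O(1)}$. Therefore $\sigma/s\ge\kappa^*$. ∎
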